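# WHEN FROZEN CONTROL DECIDES THE CONVERGENCE OF AN ADAPTIVE STRUCTURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An adaptive system is often judged by the map $H$ that gives the next control law after the present one has been frozen for a long time. Ljung asked in 1972 when global stability can be read off from $\dot\theta=H(\theta)-\theta$. For smooth estimators of full rank with $m\ge2$ control parameters, we show that this is possible for all bounded processes exactly when the estimator is a ratio of affine functions with a common denominator.

Least squares is not of this form. For $m\ge3$ and any given smooth $H$, a suitable control-dependent regressor covariance produces a stable cycle arbitrarily near any closed curve in the region where the trajectories of $\dot\theta=H(\theta)-\theta$ are curved. Suppose further that $H$ is affine, this equation is globally stable, and the data are conditionally Gaussian. Then least squares converges with probability one, for all smooth, bounded and uniformly positive definite covariances, if and only if $DH=\lambda I$ with $\lambda\le(m+1)/(2m)$.

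## TABLE OF CONTENTS

1. Adaptation and frozen control
2. The two descriptions
3. A theorem on general estimators
4. Theorems on least squares
5. Convergence with probability one
6. Applications
7. References

## 1. ADAPTATION AND FROZEN CONTROL

An adaptive system computes its control law from data which its earlier control laws have produced. Self-tuning regulators [1], forecasters whose forecasts move the market [6], and predictors retrained on the outcomes of their own predictions [17] all work in this way. The first thing one wants to know is whether the control law settles down.

There is an inviting short cut. Freeze the control vector at $c$, wait until the estimates have converged, and compute the new control vector $H(c)$. If the iteration of $H$ converges, or if $\dot c=H(c)-c$ is stable, one expects the adaptive system to converge too.

The system is actually governed by a larger differential equation, that of the accumulated statistics. In Chapter 4 of [13] Ljung asked when the two equations have the same stability properties. He showed that their equilibria and linearized stability properties correspond. He obtained global results when the limit estimate is linear in the control, and when the control is a scalar that varies monotonically along segments in the estimate space.

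The local equivalence reappears in Marcet and Sargent [16] and underlies the E-stability principle of Evans and Honkapohja [6]. For least squares learning, global convergence is known when the regressors have a fixed covariance [3], [6], and under sufficiently weak feedback [8], [15]. For misspecified Bayesian learning, [5] gives convergence results with one parameter and particular examples of cycling. We know of no earlier necessary and sufficient condition, on the estimator or on $H$, for the global validity of the short cut.

This paper gives such conditions. Chapter 2 introduces the equations. Chapter 3 determines, for $m\ge2$ control parameters, the smooth full rank estimators for which they are globally equivalent for every bounded process.

Chapter 4 treats least squares. There $H$ is given, and only the regressor covariance, which does not enter $H$, may be chosen. With two parameters, a cycle must go around a fixed point of $H$. With three or more, stable cycles can be placed anywhere in the region where the trajectories of the small equation are curved. Chapter 5 transfers the results to the stochastic algorithm with Gaussian data and classifies the stable affine maps $H$ for $m\ge3$. Chapter 6 contains examples.

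## 2. THE TWO DESCRIPTIONS

Smooth means $C^\infty$. Let $\mathcal X\subset\mathbb R^d$ be open and convex. An *estimator* is a smooth map $f:\mathcal X\to\mathbb R^m$ whose derivative has rank $m$ everywhere. It turns the averaged statistics $x$ into a control vector.

A *process* is a smooth map $g:\mathbb R^m\to\mathcal X$. It gives the mean of the statistics under a frozen control. The process is *bounded* if its values lie in a compact subset of $\mathcal X$.

The adaptive system is
$$x_{k+1}=x_k+\frac{Z_{k+1}-x_k}{k+2},\qquad E(Z_{k+1}\mid\text{past})=g(f(x_k)).$$
In the terminology of [13], its *estimator-oriented* and *controller-oriented* equations are
$$\dot x=g(f(x))-x, \tag{2.1}$$
$$\dot c=F(c),\qquad F(c)=H(c)-c,\qquad H=f\circ g. \tag{2.2}$$

An equation is *globally stable* if it has a Lyapunov stable equilibrium that attracts every solution. A *stable cycle* is a nonconstant periodic solution with all Floquet multipliers but one strictly inside the unit circle.

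For least squares we write $\theta$ for the control vector. Let $H$ be smooth. A smooth symmetric matrix function $M(\theta)$ is *admissible* if $\kappa^{-1}I\le M(\theta)\le\kappa I$ for some $\kappa$ and all $\theta$. Given $\theta_0$ and $S_0>0$, let
$$\begin{gathered}
\varphi_{k+1}=M(\theta_k)^{1/2}\zeta_{k+1},\qquad y_{k+1}=\varphi_{k+1}^TH(\theta_k)+\xi_{k+1},\\
S_k=S_0+\sum_{j\le k}\varphi_j\varphi_j^T,\qquad \theta_k=S_k^{-1}\Big(S_0\theta_0+\sum_{j\le k}\varphi_jy_j\Big),
\end{gathered}\tag{2.3}$$
where the $\zeta_k\in\mathbb R^m$ and $\xi_k\in\mathbb R$ are independent standard Gaussian variables.

Here $x_k=(S_k,S_k\theta_k)/(k+1)$ belongs to $\mathcal X=\{(R,r):R>0\}$, with $f(R,r)=R^{-1}r$ and $g=(M,MH)$. In the variables $(\theta,R)$, equation (2.1) reads
$$\dot\theta=R^{-1}M(\theta)F(\theta),\qquad \dot R=M(\theta)-R. \tag{2.4}$$
Since $R(t)$ is a convex combination of $R(0)$ and values of $M$, it stays in a compact set of positive definite matrices.

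We use four known facts.

**(F1) The ODE method** [2], [14]. Suppose that the conditional variance of $Z_{k+1}$ is bounded when $x_k$ ranges over a compact subset of $\mathcal X$. Then, almost surely on the event that $(x_k)$ stays in such a subset, its limit points form a compact invariant set of (2.1).

**(F2) Singular perturbation** [7]. Consider a smooth system $\dot z=a(z,\nu,\mu)$, $\mu\dot\nu=b(z,\nu,\mu)$. Suppose that $b(z,\nu^o(z),0)=0$ and that $\partial_\nu b$ is a Hurwitz matrix there. Then a stable cycle of $\dot z=a(z,\nu^o(z),0)$ persists as a nearby stable cycle of the full system for small $\mu>0$.

**(F3) Plane foliations** [10]. Let a smooth one-form have no zero in a simply connected plane domain. A curve on whose velocity the form is positive meets each integral curve of the kernel of the form at most once.

**(F4) General position** [12]. For $m\ge3$, embeddings are $C^\infty$-dense among smooth closed curves in $\mathbb R^m$.

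## 3. A THEOREM ON GENERAL ESTIMATORS

### 3.1. Heuristic approach

Both equations move the state straight towards a target, one in the estimate space and the other in the control space. If $f$ maps lines to lines, the motions should differ only in speed. If $f$ bends some line, the difference is a sideways push, which can cancel the inward drift of a slow spiral.

**Definition.** The estimator is a *ratio estimator* if $f=\pi/w$, where $\pi:\mathcal X\to\mathbb R^m$ and $w:\mathcal X\to(0,\infty)$ are affine.

### 3.2. Two lemmas

The first lemma is a version, for submersions, of a classical fact of projective geometry.

**LEMMA 1**

Let $m\ge2$. If $Df(x)v$ and $D^2f(x)[v,v]$ are linearly dependent for all $x$ and $v$, then $f$ is a ratio estimator.

**PROOF**

At a fixed $x$, let $L_i(v)$ and $Q_i(v)$ be the components of these two vectors. The linear forms $L_i$ are independent and $Q_iL_j=Q_jL_i$. By unique factorization, $Q_i=2\ell L_i$ for a single linear form $\ell$, which depends smoothly on $x$. With subscripts for directional derivatives,
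$$f_{ab}=\ell(a)f_b+\ell(b)f_a. \tag{3.1}$$
Put $P(a,c)=\ell_c(a)-\ell(a)\ell(c)$. Differentiating (3.1) gives
$$f_{abc}=P(a,c)f_b+P(b,c)f_a+2\{\ell(a)\ell(b)f_c+\ell(a)\ell(c)f_b+\ell(b)\ell(c)f_a\}.$$
From $f_{aac}=f_{aca}$ we get $(2P(a,c)-P(c,a))f_a=P(a,a)f_c$. The vectors $f_a,f_c$ are independent for a dense set of pairs $(a,c)$. Hence $2P(a,c)=P(c,a)$ identically, and so $P=0$.

Thus $D\ell=\ell\otimes\ell$. In particular $\ell$ is closed, and $\ell=-d\log w$ for some $w>0$. It follows that $D^2w=0$, and (3.1) gives $D^2(wf)=0$. Q.E.D.

**LEMMA 2**

Let $\phi$ be a smooth diffeomorphism defined near $a\in\mathbb R^m$. Suppose that $D\phi(a)v$ and $D^2\phi(a)[v,v]$ are independent for some $v$. Then there are a closed ball $B$ in the domain of $\phi$, with centre $y^o$, and a smooth $G:\mathbb R^m\to B$, equal to $y^o$ outside a smaller concentric ball, such that

i) $(y-y^o)^T(G(y)-y)<0$ for $y\ne y^o$, and $DG(y^o)-I$ is Hurwitz;

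ii) $\dot z=\phi(G(\phi^{-1}(z)))-z$ has a stable cycle in the interior of $\phi(B)$.

**PROOF**

Put $\Gamma_y(U)=D\phi(y)^{-1}D^2\phi(y)[U,U]$ and take $|v|=1$. Let $n$ be the unit vector along the component of $\Gamma_a(v)$ orthogonal to $v$. For a small $r_0>0$, choose orthonormal coordinates with origin $y^o=a-r_0n$ and first two axes along $n$ and $v$. Write $y=(r\cos\alpha,r\sin\alpha,q)$ with $q\in\mathbb R^{m-2}$, and define
$$Y_0=(-y_2,y_1,-q),\qquad Y_1=-\psi(r)(y_1,y_2,0),\qquad U=\epsilon\,\omega(y)(Y_0+\epsilon Y_1).$$
Here $\omega$ and $\psi$ are smooth positive functions, and $\psi$ is constant near zero.

Let $0\le\chi\le1$ be a smooth cutoff, equal to one for $|y|\le2r_0$ and zero for $|y|\ge3r_0$. Put $G=\chi\cdot(y+U)$ and $B=\{|y|\le4r_0\}$. For small $\epsilon$, $G$ maps into $B$. Since $y^TU<0$ for $y\ne0$ and $DU(0)$ is Hurwitz, i) holds.

For $|y|<2r_0$ the equation in ii), written in the variable $y=\phi^{-1}(z)$, is $\dot y=U+\frac12\Gamma_y(U)+O(|U|^3)$. Dividing the vector field by $\epsilon\omega$ gives
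$$y'=Y_0+\epsilon\{Y_1+\tfrac12\omega\Gamma_y(Y_0)\}+O(\epsilon^2),$$
which is smooth in $(y,\epsilon)$. Near $(r,q)=(r_0,0)$ the return map to $\alpha=0$ is
$$r\mapsto r+\epsilon\{A(r,q)+O(\epsilon)\},\qquad q\mapsto e^{-2\pi}q+O(\epsilon).$$
With $e_r$ the radial unit vector,
$$A(r,0)=b(r)-2\pi r\psi(r),\qquad b(r)=\tfrac12\int_0^{2\pi}\omega\,e_r^T\Gamma_y(Y_0)\,d\alpha .$$
The integrand is positive at $y=a$. Taking $\omega$ large near $a$ therefore makes $b(r_0)>0$. We then choose $\psi>0$ so that $A(r_0,0)=0$ and $A_r(r_0,0)<0$.

The implicit function theorem gives a fixed point of the return map for small $\epsilon$. One multiplier is $1+\epsilon A_r(r_0,0)+O(\epsilon^2)$, and the others are near $e^{-2\pi}$. This proves ii). Q.E.D.

### 3.3. The equivalence theorem

**THEOREM 3.1**

Let $m\ge2$. The following properties of an estimator $f$ are equivalent.

a) $f$ is a ratio estimator.

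b) For every bounded process, global stability of (2.2) implies that of (2.1).

c) For every bounded process, global stability of (2.1) implies that of (2.2).

If a) fails, either equation can have a stable cycle while the other is globally stable.

**PROOF**

Assume a), and put $c=f(x)$ along a solution of (2.1). Then
$$\dot c=\frac{w(g(c))}{w(x)}F(c),\qquad x(t)=e^{-t}x(0)+\int_0^te^{s-t}g(c(s))\,ds.$$
The scalar factor stays between positive constants, so $c$ runs through a whole forward trajectory of (2.2). These formulas give b).

The set $f(\mathcal X)$ is open and convex, and $H$ takes its values in a compact part of it. Every solution of (2.2) therefore enters $f(\mathcal X)$, and is thereafter a reparametrized image of a solution of (2.1). Since $f$ is an open map, c) follows.

Now assume that a) fails. By Lemma 1 there are $x^o$ and $v$ for which $Df(x^o)v$ and $D^2f(x^o)[v,v]$ are independent. Let $E$ be an $m$-dimensional affine subspace through $x^o$ which contains the direction $v$ and is transversal to $\ker Df(x^o)$. The restriction $f_E$ is a diffeomorphism near $x^o$. Both it and its inverse satisfy the assumption of Lemma 2. If $g$ takes its values in $E$, then $E$ is invariant for (2.1), and the distance to $E$ decays as $e^{-t}$.

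First apply Lemma 2 to $\phi=f_E^{-1}$ and put $g=\phi\circ G$. Then $H=G$, so (2.2) is globally stable. By ii), (2.1) has a stable cycle.

Next apply it to $\phi=f_E$. Put $g=G\circ\phi^{-1}$ on $\phi(B)$ and $g=y^o$ elsewhere. By ii), (2.2) has a stable cycle. Every solution of (2.1) approaches $B$, where the equation is $\dot y=G(y)-y$. By i), the only compact invariant set in $B$ is $y^o$, and it is exponentially stable. Thus (2.1) is globally stable. Q.E.D.

**Remark.** Least squares is a ratio estimator only for $m=1$. Indeed, it maps the segment $R=\operatorname{diag}(1+t,1-t,1,\dots,1)$, $r=e_1+e_2$ onto an arc of a hyperbola. Here and below, $e_j$ denotes a coordinate vector.

## 4. THEOREMS ON LEAST SQUARES

The examples of Chapter 3 use specially chosen maps $H$ which are only weakly stable. One might still hope that a good $H$, such as a strong contraction, guarantees convergence. In this chapter $H$ is given in advance.

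### 4.1. Heuristic approach

Suppose that $M(\theta)$ is nearly singular in the direction $F(\theta)$. The data collected at $\theta$ then say little more than that the parameter lies on the line through $\theta$ and $H(\theta)$. This line is tangent to a trajectory of (2.2). Neighbouring tangents of a curved trajectory pass closest to each other near the point of tangency, however far away $H(\theta)$ is. Pooled data can therefore hold the estimate almost where it is.

That matrix weighted averages can lie far from the points averaged is well known [4]. The difficulty is to make the effect sustain itself, stably, when $M$ depends only on the current $\theta$. Along (2.4),
$$W^T\dot\theta=W^TR^{-1}W>0,\qquad W=M(\theta)F(\theta), \tag{4.1}$$
except at fixed points of $H$. In the plane this forbids local recurrence. In three dimensions the planes orthogonal to $W$ can twist, and the obstruction disappears.

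### 4.2. The case of two parameters

**THEOREM 4.1**

Let $m=2$ and let $M$ be admissible. Consider a solution of (2.4) with $\theta(t)$ bounded for $t\ge0$.

a) $\theta(t)$ cannot remain in a compact subset of a simply connected open set that contains no fixed point of $H$.

b) Suppose that $\theta^*$ is the only fixed point and that $DF(\theta^*)$ is Hurwitz. Then either $\theta(t)\to\theta^*$, or the polar angle of $\theta(t)-\theta^*$ tends to $+\infty$ or $-\infty$.

**PROOF**

In the situation excluded in a), $|\dot\theta|$ is bounded and (4.1) is bounded away from zero. Near a limit point $q$ of $\theta(t)$, choose coordinates $z$ centred at $q$ in which $W^Td\theta$ is a positive multiple of $dz_2$. Each sufficiently close passage by $q$ then crosses the arc $z_2=0$. This happens infinitely often, contrary to (F3).

In b), the equilibrium $(\theta^*,M(\theta^*))$ is exponentially stable, since the Jacobian is block triangular with blocks $DF(\theta^*)$ and $-I$. Its open basin contains every point $(\theta^*,R)$. Thus the solution converges if $\theta^*$ is a limit point of $\theta(t)$.

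Otherwise $\theta(t)$ stays in a compact annulus around $\theta^*$. Lift it to the universal cover of the punctured plane. By the argument for a), the lift has no limit point. Its angle must therefore tend to $+\infty$ or $-\infty$. Q.E.D.

**Remark.** Rotation occurs even for a linear contraction. Let $O_\alpha$ denote rotation by $\alpha$. With $\alpha$ the polar angle of $\theta$, take
$$H(\theta)=\frac1{16}\begin{pmatrix}15&-5\\5&15\end{pmatrix}\theta,\qquad M(\theta)=O_\alpha\begin{pmatrix}5&1\\1&1\end{pmatrix}O_\alpha^T\quad\text{near }|\theta|=1 .$$
Substitution shows that $\theta=O_{t/4}e_1$, $R=O_{t/4}\operatorname{diag}(5,1)O_{t/4}^T$ solves (2.4).

### 4.3. The case of curved trajectories

We first show how to hold $\theta$ near a prescribed curve. The idea is that of a sliding mode [19].

**LEMMA 3**

Let $\Gamma(s)$ be a smooth embedded closed curve, and write $F=F(\Gamma(s))$. Let $\omega(s)>0$ and $N(s)\ge0$ be smooth and periodic, with $\ker N(s)$ spanned by $F\neq0$. Suppose that
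$$\frac{dR}{ds}=\frac{R\Gamma'\Gamma'^TR}{\Gamma'^TRF}+\omega\,(\Gamma'^TR\Gamma')(N-R) \tag{4.2}$$
has an exponentially stable solution $R^o(s)>0$, with the period of $\Gamma$, along which $\Gamma'^TR^oF>0$.

Then any admissible $M_0$ can be changed, within an arbitrarily thin tube around $\Gamma$, into an admissible $M$ for which (2.4) has a stable cycle running once around the tube.

**PROOF**

Let the columns of $E(s)$ be a periodic orthonormal frame normal to $\Gamma'$. It exists because an orientable vector bundle over a circle is trivial. Use the coordinates $\theta=\Gamma(s)+\mu E(s)\nu$, where $\mu>0$ is small. Put
$$w(s,\nu)=\frac{R^o\Gamma'}{\omega\,\Gamma'^TR^o\Gamma'}-E\nu,\qquad M=N+\frac{ww^T}{w^TF}.$$
On a small ball of values of $\nu$, independent of $\mu$, we have $w^TF>0$ and hence $M>0$. Use this $M$ on a smaller ball, and join it to $M_0$ by a smooth convex interpolation.

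Since $M(\theta)F(\theta)=w+O(\mu)$, equation (2.4) becomes
$$\dot s=\frac{\Gamma'^TR^{-1}w}{|\Gamma'|^2}+O(\mu),\qquad \dot R=M-R,\qquad \mu\dot\nu=E^TR^{-1}w+O(\mu).$$
The right members are smooth at $\mu=0$. The fast Jacobian $-E^TR^{-1}E$ is negative definite.

At the fast equilibrium $R^{-1}w$ is parallel to $\Gamma'$, so $w=R\Gamma'\dot s$. As $w^T\Gamma'=1/\omega$, we get $\dot s=1/(\omega\Gamma'^TR\Gamma')$. With $s$ as independent variable, the reduced system is exactly (4.2), and $R=R^o(s)$ corresponds to $\nu=0$. The lemma follows from (F2). Q.E.D.

The trajectories of (2.2) have nonzero curvature on the open set
$$\Omega=\{\theta:\ F(\theta)\text{ and }DF(\theta)F(\theta)\text{ are linearly independent}\}.$$

**THEOREM 4.2**

Let $m\ge3$, let $H$ be smooth and let $M_0$ be admissible. Let $p$ be any closed curve in $\Omega$, possibly a single point, and let $\epsilon>0$.

Then there is an admissible $M$, equal to $M_0$ outside the $\epsilon$-neighbourhood of $p$, for which (2.4) has a stable cycle. After an increasing change of parameter, the $\theta$-component of this cycle is everywhere within $\epsilon$ of $p$.

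**PROOF**

We wind a fine helix around $p$, as is done when curves are approximated by transverse curves in contact geometry [9]. In suitable frames, each turn of the helix will reproduce the same contracting model of (4.2).

*i) The model.* Put
$$\gamma(s)=(-\tfrac14\sin^3s\cos s,\ \sin s,\ \cos s,\ 0,\dots,0),\qquad \hat F(s)=e_1+(\cos s)e_2 .$$
Let $\hat N(s)$ be the orthogonal projection onto $\hat F(s)^\perp$, and let
$$\bar Q=\tfrac12(\hat N(0)+\hat N(\pi))=\operatorname{diag}(\tfrac12,\tfrac12,1,\dots,1).$$
Then $\gamma'(0)=-\gamma'(\pi)=e_2$, and
$$2\gamma'^T\bar Q\hat F=(\sin^2s-\tfrac78)^2+\tfrac{15}{64}>0 .$$
Let $\mathcal B_\eta$ be the closed ball of symmetric matrices of radius $\eta$ about $\bar Q$, in the spectral norm. Fix $\eta\le1/20$ such that $Q>0$ and $\gamma'^TQ\hat F>0$ for all $s$ and all $Q\in\mathcal B_{2\eta}$. Consider
$$\frac{dQ}{ds}=\omega(s)(\gamma'^TQ\gamma')(\hat N-Q),\qquad \omega=\beta\omega_0, \tag{4.3}$$
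where $\omega_0$ is a smooth positive probability density on $\mathbb R/2\pi\mathbb Z$. In $C^1$, the period map is $Q\mapsto Q+\beta\mathcal A(Q)+O(\beta^2)$, with
$$\mathcal A(Q)=\int_0^{2\pi}\omega_0\,(\gamma'^TQ\gamma')(\hat N-Q)\,ds .$$

Let $\omega_0$ concentrate in equal parts at $0$ and $\pi$. Then $\mathcal A$ tends in $C^1$ to $Q_{22}(\bar Q-Q)$, whose derivative on $\mathcal B_\eta$ is within $2\eta$ of $-\frac12\mathrm{Id}$. We may thus fix $\omega_0$ so that
$$\|D\mathcal A+\tfrac12\mathrm{Id}\|\le\tfrac15\ \text{ on }\mathcal B_\eta,\qquad \|\mathcal A(\bar Q)\|\le\eta/10 .$$
Now fix a small $\beta>0$. The period map has Lipschitz constant at most $1-\beta/4$ on $\mathcal B_\eta$ and moves $\bar Q$ by at most $\beta\eta/8$. It is therefore a contraction of $\mathcal B_\eta$ into its interior. During the period, solutions stay in the interior of $\mathcal B_{2\eta}$.

The last two properties survive any perturbation of the right member of (4.3) which, together with its $Q$-derivative, is uniformly small on $\mathcal B_{2\eta}$.

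*ii) The frames.* We may assume that $p$ is smooth and $2\pi$-periodic. Along $p$, complete $F_0=F(p)$ and $F_1=DF(p)F(p)$ to a smooth periodic basis by vectors $v_3,\dots,v_m$. For small $\delta>0$ define $L$ by
$$Le_1=\delta^2F_0,\quad Le_2=\delta^3F_1,\quad Le_3=\delta F_0+\delta^2v_3,\quad Le_j=\delta^2v_j\quad(j\ge4).$$
The map $\delta^2L^{-1}$ sends $F_0,F_1,v_3,v_j$ to $e_1,\ e_2/\delta,\ e_3-e_1/\delta,\ e_j$, respectively. Its norm is thus $O(1/\delta)$.

For bounded $z$, Taylor's formula gives $F(p+Lz)=F_0+\delta z_3F_1+O(\delta^2)$. Consequently, uniformly along $p$,
$$\delta^2L^{-1}F(p+Lz)=e_1+z_3e_2+O(\delta). \tag{4.4}$$

*iii) The helix.* For an integer $n$, consider the curve of period $2\pi n$
$$\Gamma(s)=p(s/n)+L(s/n)\gamma(s).$$
By (F4), perturb it slightly so that it is embedded. With $L=L(s/n)$, put
$$\tilde v=L^{-1}\Gamma',\qquad \tilde F=\delta^2L^{-1}F(\Gamma),\qquad \Lambda=L^{-1}\frac{dL}{ds}.$$
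For each $\delta$, take $n$ large enough and the perturbation small enough. By (4.4) we then have
$$\tilde v=\gamma'+O(\delta),\qquad \tilde F=\hat F+O(\delta),\qquad \Lambda=O(\delta).$$

Let $\tilde N$ be the orthogonal projection onto $\tilde F^\perp$. The matrix $N=L^{-T}\tilde NL^{-1}$ has the kernel required in Lemma 3. For $Q=L^TRL$, equation (4.2) becomes
$$\frac{dQ}{ds}=\omega\,(\tilde v^TQ\tilde v)(\tilde N-Q)+\delta^2\frac{Q\tilde v\tilde v^TQ}{\tilde v^TQ\tilde F}+\Lambda^TQ+Q\Lambda .$$
On $\mathcal B_{2\eta}$ the denominator is positive and bounded away from zero. The equation and its $Q$-derivative therefore differ from (4.3) by $O(\delta)$.

For small $\delta$, each of the $n$ turns gives a contraction of $\mathcal B_\eta$ into its interior. Their composition has an exponentially attracting fixed point. This supplies the periodic solution required in Lemma 3. Since $\Gamma(s)-p(s/n)=O(\delta)$, the theorem follows. Q.E.D.

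**Corollary.** Let $m\ge3$ and $H(\theta)=a\operatorname{diag}(1,2,\dots,m)\theta$, where $0<a<1/m$ is as small as we please. Then every closed curve in $\mathbb R^m$ can be approximated by a stable cycle of (2.4), for a suitable admissible $M$.

Indeed, the complement of $\Omega$ consists of the coordinate axes, which a slightly perturbed curve avoids.

### 4.4. The case of straight trajectories

Suppose that (2.2) is globally stable, with equilibrium $\theta^*$, and that $\Omega$ is empty. Every nonconstant trajectory is then straight and tends to $\theta^*$. Hence
$$H(\theta)-\theta^*=\lambda(\theta)(\theta-\theta^*),\qquad \lambda(\theta)<1,\qquad\theta\ne\theta^*. \tag{4.5}$$
We call such a map *radial*. In the proofs we take $\theta^*=0$.

The next theorem uses the classical Lyapunov function $\theta^TR\theta$ of [15], divided by a power of $\det R$. Conditions of this type for general exogenous regressors go back to [8]. The main point of this section is the converse, Theorem 4.4.

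**THEOREM 4.3**

Let $m\ge2$ and let $H$ be radial with $\lambda(\theta)\le(m+1)/(2m)$. Then (2.4) is globally stable for every admissible $M$.

**PROOF**

Put $V=\theta^TR\theta/(\det R)^{1/m}$. Let $\mu_1\le\dots\le\mu_m$ be the eigenvalues of $R^{-1}M$. Since $2\lambda-1\le1/m$, we have for $\theta\neq0$
$$\frac{\dot V}{V}=(2\lambda-1)\frac{\theta^TM\theta}{\theta^TR\theta}-\frac1m\operatorname{tr}R^{-1}M\le-\frac1m(\mu_1+\dots+\mu_{m-1}).$$
Thus $|\theta(t)|\le Ke^{-ct}|\theta(0)|$, with $K$ and $c>0$ uniform for $R(0)$ in a compact set. The equation for $R$ then gives the assertion. Q.E.D.

**THEOREM 4.4**

Let $m\ge3$ and let $H$ be radial with a constant $\lambda$, where $(m+1)/(2m)<\lambda<1$. Then (2.4) has a stable cycle for some admissible $M$.

**PROOF**

Put $\rho=1-\lambda$, so that $F=-\rho\theta$ and
$$0<\rho<\tfrac12,\qquad m(1-2\rho)>1. \tag{4.6}$$
We first build a cycle from legs on which $M$ is constant. We then smooth it and remove its self-intersections.

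*i) One leg.* Let $M=B^TB$ be constant, and put $u=B\theta$, $Q=B^{-T}RB^{-1}$. Then $\dot u=-\rho Q^{-1}u$ and $\dot Q=I-Q$. Hence $|u|$ decreases strictly, and
$$Q(t)=I+e^{-t}(Q(0)-I),\qquad u(t)=e^{-\rho t}Q(t)^{-\rho}Q(0)^\rho u(0). \tag{4.7}$$

*ii) The sequence of legs.* With indices modulo $m$, put
$$X_j=\exp(se_je_j^T),\qquad Y_j=\exp\big(-s(e_je_{j+1}^T+e_{j+1}e_j^T)\big),\qquad T_j=Y_j^\rho(Y_j^{-1}X_j)^\rho X_j^{-\rho}.$$
Expansion in $s$ gives
$$T_j=I+\tfrac12\rho(1-\rho)s^2(e_{j+1}e_j^T-e_je_{j+1}^T)+O(s^3).$$
Fix a small $s>0$ such that $e_{j+1}^TT_je_j>0$ for all $j$.

Let $D_j$ be diagonal, with its first $j$ entries equal to $1/\epsilon$ and the others equal to one. Define $B_1,\dots,B_{4m}$ by listing, for $j=1,\dots,m$,
$$D_j,\qquad X_j^{1/2}D_j,\qquad Y_j^{1/2}D_j,\qquad D_j .$$
Put $J=4m+1$ and $B_0=B_J=I$. Leg $i$ uses $M=B_i^TB_i$.

Write $A=B_{i-1}B_i^{-1}$. If leg $i-1$ ends at $(Q,u)$ in its own coordinates, leg $i$ starts at $(A^TQA,A^{-1}u)$. By (4.7), after time $t$ it reaches
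$$Q^+=I+\tau\Phi(Q),\qquad u^+=\sigma_i\tau^\rho(Q^+)^{-\rho}\Psi(Q)u, \tag{4.8}$$
with the following quantities.

| Leg | $\tau$ | $\sigma_i$ | $\Phi(Q)$ | $\Psi(Q)$ |
|---|---|---|---|---|
| first of group $j$ | $e^{-t}$ | $\epsilon^{2\rho-1}$ | $AQA-I$ | $\epsilon^{1-2\rho}(AQA)^\rho A^{-1}$ |
| other three of the group | $e^{-t}$ | $1$ | $A^TQA-I$ | $(A^TQA)^\rho A^{-1}$ |
| leg $J$ | $e^{-t}\epsilon^{-2}$ | $\epsilon$ | $Q-\epsilon^2I$ | $Q^\rho$ |

All $\Phi$ and $\Psi$ converge in $C^1$ near $Q=I$ as $\epsilon\to0$. In the second row $A$ does not depend on $\epsilon$, so only the first row needs an argument.

There $A$ is the identity with its $j$th diagonal entry replaced by $\epsilon$. At $\epsilon=0$ the matrix $AQA$ has a simple zero eigenvalue, with eigenvector $e_j$. Its determinant is $\epsilon^2\det Q$. Therefore
$$(AQA)^\rho=\epsilon^{2\rho}q^\rho\Pi+\Xi,$$
where $q>0$, $\Pi$ and $\Xi$ are smooth in $(Q,\epsilon)$, with $\Pi=e_je_j^T$ and $\Xi e_j=0$ at $\epsilon=0$. Thus $\Xi A^{-1}$ is bounded in $C^1$, and $\Psi\to q^\rho e_je_j^T$.

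*iii) Closing the cycle.* By (4.6),
$$\eta:=(\sigma_1\cdots\sigma_J)^{-1/J}=\epsilon^{(m(1-2\rho)-1)/J}\longrightarrow0 .$$
This is where the threshold enters. Put $a_0=1$ and $a_i=\sigma_i\eta a_{i-1}$, so that $a_J=1$. End leg $i$ when $|B_i\theta|=a_i$. With $\hat u=u/|u|$, this condition in (4.8) is
$$\tau=\eta^{1/\rho}\,\big|(I+\tau\Phi(Q))^{-\rho}\Psi(Q)\hat u\big|^{-1/\rho}.$$
Wherever the limit of $\Psi(Q)\hat u$ is nonzero, the solution $\tau$ tends to zero locally in $C^1$. The leg map therefore converges locally in $C^1$ to
$$(Q,\hat u)\mapsto\big(I,\ \Psi(Q)\hat u/|\Psi(Q)\hat u|\big),$$
with $\Psi$ replaced by its limit.

In this limit, the first leg of group $j$ sends every $\hat u$ with $\hat u_j>0$ to $e_j$. The matrices $\Psi(I)$ of the next three legs have product $T_j$. These legs thus produce the direction of $T_je_j$, whose component $j+1$ is positive.

It follows that near $z^o=(I,T_me_m/|T_me_m|)$ the full return map converges in $C^1$ to the constant map $z^o$. For small $\epsilon$ it has an exponentially attracting fixed point.

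*iv) Smoothing.* At the end of a leg, the matrix $M$ of the next leg gives
$$\frac d{dt}|u|^2=-2\rho\,u^TQ^{-1}(AA^T)^{-1}u,$$
where $A$ belongs to the next leg. We claim that this is negative on the cycle when $\epsilon$ is small. Since $Q\to I$, this is clear if $A$ is fixed or scalar. Otherwise $(AA^T)^{-1}=I+(\epsilon^{-2}-1)e_je_j^T$, and the claim holds because $\hat u_j$ stays away from zero. Fix such an $\epsilon$.

Both matrices, and all their convex combinations, thus cross the switching surface in the same direction. Replace each jump by a smooth convex interpolation, depending only on $|u|$, in a layer of width $\mu$. Taking $|u|$ as independent variable in the layer shows that the return map changes by $O(\mu)$ in $C^1$.

For small $\mu$ we obtain smooth periodic functions $\theta(t),R(t),M(t)$, with $\theta$ and $\dot\theta$ nowhere zero. Near each short arc of the curve, $M$ is a smooth function of $\theta$. Denote its derivative along the curve by $\mathcal K(t)$. The variational equation with $\delta M=\mathcal K(t)\delta\theta$ has all multipliers but one inside the unit circle.

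*v) Removing self-intersections.* The identities $M=\dot R+R$ and $R\dot\theta=-\rho M\theta$ say that $R$ lies in the kernel of
$$\mathcal L_\theta R=\rho(\dot R+R)\theta+R\dot\theta .$$
We regard $\mathcal L_\theta$ as an operator from periodic symmetric matrix functions to periodic vector functions. With Sym denoting the symmetric part, its adjoint is
$$\mathcal L_\theta^*a=\operatorname{Sym}\{\rho\,\theta(a-\dot a)^T+(1-\rho)\dot\theta a^T\}.$$
The map $b\mapsto\operatorname{Sym}(\theta b^T)$ is injective. Hence $\mathcal L_\theta\mathcal L_\theta^*$ is a self-adjoint second order operator on the circle with invertible leading coefficient.

Suppose that $\mathcal L_\theta^*a=0$. The closed curve is not contained in a ray, so $\theta$ and $\dot\theta$ are independent on some interval. Unique factorization of quadratic forms gives, on this interval, $a=\alpha\theta$ and
$$\rho(\dot a-a)=(1-\rho)\alpha\dot\theta .$$
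Comparing coefficients of $\dot\theta$ yields $(1-2\rho)\alpha=0$, so $a$ vanishes there. The equation $\mathcal L_\theta^*a=0$ also implies $|\dot a|\le K|a|$, so $a$ vanishes everywhere. Thus $\mathcal L_\theta\mathcal L_\theta^*$ is invertible.

By (F4), choose an embedded curve $\tilde\theta$ close to $\theta$ in $C^\infty$. With $\mathcal L=\mathcal L_{\tilde\theta}$, put
$$\tilde R=R-\mathcal L^*(\mathcal L\mathcal L^*)^{-1}\mathcal LR,\qquad \tilde M=\dot{\tilde R}+\tilde R .$$
Then $\mathcal L\tilde R=0$. The functions $\tilde R,\tilde M$ are smooth, positive definite and $C^1$-close to $R,M$.

In a thin tube around $\tilde\theta$ define
$$M(\tilde\theta(t)+\nu)=\tilde M(t)+\mathcal K(t)\nu,\qquad \nu\perp\dot{\tilde\theta}(t),$$
and join this function to $I$ by convex interpolation. The result is admissible, and $(\tilde\theta,\tilde R)$ solves (2.4). Its variational equation is close to that in iv), so it is a stable cycle. Q.E.D.

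## 5. CONVERGENCE WITH PROBABILITY ONE

We now return to the algorithm (2.3), with arbitrary fixed $\theta_0$ and $S_0>0$. No projection of the estimates is used.

**LEMMA 4**

Let $M$ be admissible. If (2.4) has a stable cycle, then with positive probability the limit set of $x_k$ is this cycle. On that event $\theta_k$ does not converge.

**PROOF**

The argument is standard, cf. [2]. Choose a compact neighbourhood $U$ of the cycle inside its basin. Choose $T$ such that, at all times from $T$ on, the flow maps $U$ into a fixed compact subset of its interior. Let $U'$ be a compact neighbourhood of the forward orbit of $U$, still inside the basin.

The data $(\varphi_j,y_j)_{j\le k}$ have an everywhere positive density. For $k\ge m$, the continuous map from these data to $x_k$ attains every $(R,r)$ with $(k+1)R>S_0$. Hence $P(x_{k_0}\in U)>0$ for all large $k_0$.

Start at such a time, and stop the martingale
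$$\sum_{k\ge k_0}\frac{Z_{k+1}-g(f(x_k))}{k+2}$$
when $x_k$ leaves $U'$. Its variance is $O(1/k_0)$. Given $\eta>0$, its partial sums therefore stay below $\eta$ in norm with conditional probability at least $1/2$, if $k_0$ is large.

On this event, Gronwall's inequality shows that the iterates follow (2.1) within $K(\eta+1/k_0)$ over each stretch on which the step sizes first add up to $T$. For small $\eta$ and large $k_0$ they thus return to $U$ after every stretch, without leaving $U'$.

By (F1) their limit set is a compact invariant subset of the basin, so it is the cycle. Finally, $\theta$ is not constant on a cycle, since $R$ would then be constant too. Q.E.D.

**THEOREM 5.1**

Let $m\ge3$, and let (2.2) be globally stable with equilibrium $\theta^*$.

a) If $H$ is not radial, there is an admissible $M$ for which $\theta_k$ fails to converge with positive probability.

b) If $H$ is radial, with $\lambda(\theta)$ bounded and at most $(m+1)/(2m)$, then $\theta_k\to\theta^*$ with probability one for every admissible $M$. This part also holds for $m=2$.

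c) If $H$ is affine, then $\theta_k$ converges with probability one for every admissible $M$ if and only if
$$H(\theta)=\theta^*+\lambda(\theta-\theta^*)\qquad\text{with a scalar }\lambda\le\frac{m+1}{2m}.$$

**PROOF**

a) By the observation leading to (4.5), $\Omega$ is not empty. Apply Theorem 4.2 and Lemma 4.

b) Translate so that $\theta^*=0$. By the martingale strong law, all eigenvalues of $S_k$ are almost surely of exact order $k$. Thus
$$h_k=\varphi_{k+1}^TS_k^{-1}\varphi_{k+1}=O(k^{-1}\log k).$$
Put $V_k=\theta_k^TS_k\theta_k$ and $s_k=\varphi_{k+1}^T\theta_k$. Then $s_k^2\le h_kV_k$, and the usual least squares identities read
$$V_{k+1}=V_k+y_{k+1}^2-\frac{(y_{k+1}-s_k)^2}{1+h_k},\qquad \det S_{k+1}=(1+h_k)\det S_k .$$

Let $\mathcal G_k$ be generated by the past and $\varphi_{k+1}$. Since $y_{k+1}=\lambda(\theta_k)s_k+\xi_{k+1}$,
$$\begin{aligned}
E(V_{k+1}\mid\mathcal G_k)&=V_k+s_k^2\Big(2\lambda-1+\frac{(1-\lambda)^2h_k}{1+h_k}\Big)+\frac{h_k}{1+h_k}\\
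&\le(1+h_k/m+Kh_k^2)V_k+h_k .
\end{aligned}$$
Put $U_k=V_k(\det S_k)^{-1/m}$. From $(1+h)^{1/m}\ge1+h/m-h^2$ we obtain
$$E(U_{k+1}\mid\mathcal G_k)\le\big(1+(K+1)h_k^2\big)U_k+h_k(\det S_k)^{-1/m}.$$
Both $h_k^2$ and the last term are almost surely summable. By the almost supermartingale theorem [18], $U_k$ is bounded.

Hence $\theta_k$ is bounded, and $x_k$ stays in a compact subset of $\mathcal X$. By Theorem 4.3 the only compact invariant set is the equilibrium. The assertion follows from (F1).

c) An affine radial map has constant $\lambda<1$. The statement now follows from a), b), Theorem 4.4 and Lemma 4. Q.E.D.

**Remark.** Three limits of these results should be noted. We have not classified the maps $H$ when $m=2$. We have not settled the radial maps with nonconstant $\lambda$ that exceeds $(m+1)/(2m)$ somewhere. Finally, the covariances constructed in Theorems 4.2 and 4.4 are badly conditioned and vary rapidly. They show what cannot be deduced from $H$ alone, and are not claimed to arise from any particular linear plant.

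## 6. APPLICATIONS

**Example 1. Self-tuning regulator**

Consider
$$y(t)+a^T\varphi(t)=bu(t-1)+e(t),\qquad \varphi(t)=(y(t-1),\dots,y(t-m))^T,$$
where $e$ is white noise. As in the first example of [13], set the gain of the model to one and apply $u(t-1)=\theta^T\varphi(t)$. Regressing $u(t-1)-y(t)$ on $\varphi(t)$ gives
$$H(\theta)=a+(1-b)\theta .$$
For $b>0$ this map is radial with $\lambda=1-b$, and (2.2) is globally stable. For $m=1$ least squares is a ratio estimator, which explains why the condition $b>0$ suffices for the differential equations in [13].

For $m\ge2$, take a solution of (2.4) whose $\theta$ stays in a compact set of stabilizing controls. The proof of Theorem 4.3 shows that $\theta\to a/b$ if
$$b\ge\frac{m-1}{2m}.$$
As $m$ grows, this bound approaches the familiar $1/2$ of [15]. For $m\ge3$, Theorem 4.4 shows that any proof for smaller $b$ must use particular properties of the closed loop covariance.

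**Example 2. Automatic classifiers**

Let the control consist of two class means, each computed from the samples assigned to that class. If $x_3$ is the fraction assigned to the first class, the estimator is
$$f(x)=\Big(\frac{x_1}{x_3},\ \frac{x_2}{1-x_3}\Big).$$
Each component is a ratio, but $f$ is not a ratio estimator: it maps the segment $x_1=x_2=1$ onto a hyperbola. By Theorem 3.1, global stability of (2.2) cannot by itself justify this estimator. A convergence proof must use more about the classification rule.

**Example 3. Forecasts that affect the outcome**

Let the outcome be
$$y=\varphi^Ta+\lambda\,\varphi^T\theta+\xi,\qquad\lambda<1,$$
where $\varphi^T\theta$ is the published forecast. This is the cobweb model of [3], where learning converges for exogenous, independent and identically distributed regressors.

Now let the covariance of $\varphi$ depend on the forecasting rule. For $|\lambda|<1$, repeated retraining on fresh population data still converges, whatever this dependence is. A related insensitivity of retraining to the feature distribution is established in [11].

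Learning from all accumulated data behaves differently. In the Gaussian model (2.3) with $m\ge3$, it converges with probability one for all admissible covariances exactly when $\lambda\le(m+1)/(2m)$. With three coefficients and $\lambda=0.7$, for instance, retraining on fresh population data removes thirty per cent of the error in each round. Yet for some admissible covariance, least squares on all the data cycles forever with positive probability. The local E-stability principle is unaffected, but its global version fails.

## 7. REFERENCES

[1] K. J. Åström, B. Wittenmark: On self tuning regulators. Automatica 9 (1973), 185–199.

[2] M. Benaïm: Dynamics of stochastic approximation algorithms. Séminaire de Probabilités XXXIII, Lecture Notes in Mathematics 1709, Springer, 1999, 1–68.

[3] M. Bray, N. E. Savin: Rational expectations equilibria, learning, and model specification. Econometrica 54 (1986), 1129–1160.

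[4] G. Chamberlain, E. E. Leamer: Matrix weighted averages and posterior bounds. J. Royal Statistical Society B 38 (1976), 73–84.

[5] I. Esponda, D. Pouzo, Y. Yamamoto: Asymptotic behavior of Bayesian learners with misspecified models. J. Economic Theory 195 (2021), 105260.

[6] G. W. Evans, S. Honkapohja: Learning and Expectations in Macroeconomics. Princeton University Press, 2001.

[7] N. Fenichel: Geometric singular perturbation theory for ordinary differential equations. J. Differential Equations 31 (1979), 53–98.

[8] C. Fourgeaud, C. Gourieroux, J. Pradel: Learning procedures and convergence to rationality. Econometrica 54 (1986), 845–868.

[9] H. Geiges: An Introduction to Contact Topology. Cambridge University Press, 2008.

[10] A. Haefliger, G. Reeb: Variétés (non séparées) à une dimension et structures feuilletées du plan. L'Enseignement Mathématique 3 (1957), 107–125.

[11] M. Hardt: Retraining seeks stable signals. arXiv:2607.15623, 2026.

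[12] M. W. Hirsch: Differential Topology. Springer, 1976.

[13] L. Ljung: Convergence Concepts for Adaptive Structures. Report 7218 (B), Division of Automatic Control, Lund Institute of Technology, 1972.

[14] L. Ljung: Analysis of recursive stochastic algorithms. IEEE Trans. Automatic Control 22 (1977), 551–575.

[15] L. Ljung: On positive real transfer functions and the convergence of some recursive schemes. IEEE Trans. Automatic Control 22 (1977), 539–551.

[16] A. Marcet, T. J. Sargent: Convergence of least squares learning mechanisms in self-referential linear stochastic models. J. Economic Theory 48 (1989), 337–368.

[17] J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt: Performative prediction. Proc. ICML, 2020; arXiv:2002.06673.

[18] H. Robbins, D. Siegmund: A convergence theorem for non negative almost supermartingales and some applications. In Optimizing Methods in Statistics, Academic Press, 1971, 233–257.

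[19] V. I. Utkin: Sliding Modes in Control and Optimization. Springer, 1992.
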